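\documentclass{article}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\Box$\vspace{2mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\thy}{\mathrm{Th}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{A Fine-Grained Dichotomy for Peek Arc Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peek arc consistency, introduced by Bodirsky and Chen, solves a variety of
infinite-domain constraint satisfaction problems in quadratic time. We study
when almost-linear time suffices. Consider an $\omega$-categorical constraint
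language with finite signature that is solved by peek arc consistency or,
more generally, by singleton arc consistency on constraints. We prove that
either an explicit deterministic procedure solves its instances with $m$
constraints in time $m^{1+o(1)}$, or triangle detection or a hyperclique
detection problem reduces to it in linear time. Under the triangle and
hyperclique hypotheses, this determines exactly which of these languages can
be solved in almost-linear time. Those with at most $2^{n^{1+o(1)}}$ orbits
of $n$-tuples always fall under the first alternative. The same dichotomy
holds for the data complexity of Boolean unions of conjunctive two-way
regular path queries.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Many problems of temporal and spatial reasoning are \emph{constraint
satisfaction problems (CSPs)} over an infinite, $\omega$-categorical
constraint language. Their tractable cases have traditionally been solved by
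path consistency, which takes cubic time. Arc consistency takes linear time,
but it solves an $\omega$-categorical language only if that language is
homomorphically equivalent to a finite one~\cite{BD}.

Bodirsky and Chen~\cite{BC} proposed an intermediate method, \emph{peek arc
consistency (PAC)}, which fixes one variable at a time and runs arc
consistency. They showed that it takes quadratic time, and that it solves the
point algebra and the set constraints of~\cite{DJ}. Chen, Dalmau, and
Gru{\ss}ien~\cite{CDG} compared it with \emph{singleton arc consistency
(SAC)}, which remembers the peeks that fail. Kozik~\cite{Kozik} proved that
SAC solves every finite language of bounded width.

These results concern which languages can be solved by peeking. They leave
open when the cost of a separate propagation from every variable can be
avoided. For the point algebra it can: one computation of strongly connected
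components is enough~\cite{vB}. Set constraints, on the other hand, can
express that a graph has a triangle, and no almost-linear algorithm for that
problem is known.

\paragraph{A dichotomy.}
We show that these two examples exhibit the only two possibilities. Our
result covers all $\omega$-categorical languages with finite signature that
are solved by PAC, by SAC, or by the stronger variant of SAC that peeks at
whole constraints.

We give a \emph{contraction procedure} that runs in time $m^{1+o(1)}$ on
instances with $m$ constraints, for every fixed language. It performs no
individual peeks, but identifies pieces of information that all peeks would
treat alike. We also define a \emph{gadget}, a single finite instance that
yields a linear-time reduction from the detection of triangles or
hypercliques. The main theorem says that, for the languages above, the
procedure is correct if and only if there is no gadget. This equivalence is
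unconditional. Under the usual hypotheses on triangles and hypercliques, it
follows that the procedure solves every such language that has any
almost-linear algorithm.

The criterion can be applied without analysing the procedure. A counting
argument excludes gadgets when there are at most $2^{n^{1+o(1)}}$ orbits of
$n$-tuples. In particular, if a language is definable over $(\mathbb{Q},<)$
and is solved by peeking, then it can be solved in almost-linear time.

We prove the theorem for a class of recursive queries that we call
\emph{peek programs}. It includes the Boolean unions of conjunctive queries
and of conjunctive two-way regular path queries. The closest earlier result
is the dichotomy of Brault-Baron~\cite{BB}, see also~\cite{Mengel}: under the
same hypotheses, a self-join-free Boolean conjunctive query can be evaluated
in linear time exactly when it is acyclic. Fine-grained results are also
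known for single regular path queries~\cite{CS} and for acyclic conjunctions
of them~\cite{CRPQ}. With recursion, acyclicity is no longer the dividing
line. The query ``there is a directed cycle'' has only cyclic witnesses, and
it can be evaluated in linear time.

The main difficulty is to extract one gadget from a failure of the procedure,
when witnesses have unbounded size. Assuming that there is no gadget, we
unfold a witness infinitely often and pass to the inverse limit. The
connected sets of this limit have a Helly property. We use that property to
show that arbitrarily long derivations yield nothing, in the limit, that a
short chain of implications does not already yield.

Several ingredients come from earlier work. The procedure combines congruence
closure~\cite{DST}, incremental strongly connected components~\cite{CKLMP},
and dynamic programming in the style of Yannakakis~\cite{Yan}. For finite
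languages, cycles of implications between sets of values underlie the weak
Prague instances of Barto and Kozik~\cite{BK} and a recent algorithm of
Yoshida~\cite{Yoshida}. Peek programs are close to Horn-Horn set
constraints~\cite{BHK} and to flag-and-check queries~\cite{RK}. Our
unfoldings are in the spirit of acyclic hypergraph covers~\cite{BGO,Otto},
with the difference that we have no control over the hypergraph used in each
step. The Helly property is a topological form of the absence of
hyperbrambles of order two~\cite{AGG}.

We do not show that the existence of a gadget is decidable, and we do not
treat all $\omega$-categorical languages of bounded width. Nor do we claim
that the procedure retains the linear space bound of PAC.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\pi_i$ for the projection onto the $i$th
coordinate. Running times refer to a random access machine with logarithmic
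word size. The language or query is always fixed.

\paragraph{Structures and instances.}
Signatures are finite and relational, with positive arities. An
\emph{instance} $\rela$ is a finite indexed family of \emph{constraints}
$c=R(a_1,\dots,a_r)$; repetitions are allowed. Its set of variables is $A$,
and its number of constraints is $m$. A \emph{homomorphism} between instances
maps variables to variables and constraints to constraints, respecting
symbols and argument lists. A \emph{solution} in a structure $\relb$ is a map
$A\to B$ that sends the arguments of each constraint with symbol $R$ to a
tuple of $R^{\relb}$. The problem $\csp(\relb)$ asks whether an instance has
a solution.

\paragraph{Categoricity.}
An at most countable structure is \emph{$\omega$-categorical} if its
automorphism group has finitely many orbits on $n$-tuples, for every $n$;
see~\cite{Hodges}. The stabilizer of any tuple then has the same property.

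\paragraph{Hypercliques.}
Let $k\geq3$. A \emph{$k$-hypergraph} $G$ consists of disjoint vertex sets
$V_1,\dots,V_k$ and sets of \emph{faces} $E_i\subseteq\prod_{j\neq i}V_j$ for
$i\in[k]$. It is finite unless stated otherwise. A \emph{clique} is a tuple
in $\prod_jV_j$ whose restriction to $[k]\setminus\{i\}$ is in $E_i$ for
every $i$. For $k=3$, this is a triangle in a tripartite graph. We refer to
the following statement as (H).
\begin{quote}
For no $k\geq3$ can one decide in time $m^{1+o(1)}$ whether a $k$-hypergraph
with $m$ faces has a clique.
\end{quote}
For $k=3$ this is the triangle hypothesis, and for $k\geq4$ it follows from
the hyperclique hypothesis~\cite{LVW}; see~\cite[Section~3.1]{Mengel}.

\paragraph{Gadgets.}
A \emph{$k$-labelling} of an instance $\rela$ gives each variable $a$ a set
$I(a)\subseteq[k]$ and each constraint $c$ an index $\iota(c)\in[k]$, such
that $\iota(c)\notin I(a)$ whenever $a$ occurs in $c$. Given a $k$-hypergraph
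$G$, we define the instance $\rela[G]$. For every constraint
$c=R(a_1,\dots,a_r)$ and every $v\in E_{\iota(c)}$, it has the constraint
$$(c,v)=R\big((a_1,v|_{I(a_1)}),\dots,(a_r,v|_{I(a_r)})\big).$$
A clique of $G$ gives a homomorphism from $\rela$ to $\rela[G]$.

\begin{definition}
Consider a property of instances that is preserved by homomorphisms. A
\emph{gadget} for it is a $k$-labelled instance $\rela$, for some $k\geq3$,
such that $\rela$ has the property, and $\rela[G]$ does not have it for any
clique-free $G$. A gadget for $\csp(\relb)$ is a gadget for the property of
having no solution in $\relb$.
\end{definition}

If $\rela$ is a gadget, then $\rela[G]$ has the property exactly when $G$ has
a clique. Thus $G\mapsto\rela[G]$ is a linear-time reduction.

\paragraph{Two known results.}
We will use the following facts.

\begin{fact}[{\cite[Theorem~1.8]{CKLMP}}]\label{fact:scc}
The strongly connected components of a digraph undergoing $m$ arc insertions
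can be explicitly maintained by a deterministic algorithm in total time
$m^{1+o(1)}$.
\end{fact}

\begin{fact}[\cite{BFMY}]\label{fact:tree}
Consider a finite family of finite sets, and the graph in which two elements
are adjacent if they lie in a common member. Suppose that the graph is
chordal and that each of its complete subgraphs lies in a member. Then the
members can be arranged as the nodes of a tree so that, for every element,
the nodes containing it form a subtree.
\end{fact}

\section{Peek Programs}

In this section we define the consistency method covered by our result, and
express it by propositional Horn clauses.

A \emph{support} for an instance of $\csp(\relb)$ assigns to each constraint
$c$ with symbol $R$ a nonempty set $S_c\subseteq R^{\relb}$, such that
$\pi_iS_c=\pi_jS_d$ whenever the $i$th argument of $c$ is the $j$th argument
of $d$. A support thus gives each variable a set of values. Arc consistency
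tests whether a support exists. PAC tests whether every variable receives a
singleton in some support. The following variant is the constraint singleton
version of arc consistency; see~\cite{Zhuk}.

\begin{definition}
An instance has the \emph{constraint singleton arc consistency condition
(CSACC)} if there are nonempty sets $R_c\subseteq R^{\relb}$, one for each
constraint $c$ with symbol $R$, with the following property. For every $c$
and every $t\in R_c$, there is a support with $S_c=\{t\}$ and with
$S_d\subseteq R_d$ for all $d$. We say that \emph{CSAC decides}
$\csp(\relb)$ if every instance with the CSACC has a solution.
\end{definition}

An instance with the CSACC passes PAC. It also passes SAC~\cite{CDG}, with
the sets $\pi_iR_c$ as domains. Hence CSAC decides $\csp(\relb)$ whenever PAC
or SAC does.

Fix a finite set of \emph{labels}. The \emph{atoms} of a constraint
$c=R(a_1,\dots,a_r)$ are the propositional variables $(x,\lambda)$, where
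$x\in\{c,a_1,\dots,a_r\}$ and $\lambda$ is a label. A \emph{term} of $c$ is a
set of atoms of $c$, read as a conjunction. The same set may be a term of
several constraints. A \emph{clause} of $c$ is an implication
$\alpha\to\beta$ between terms of $c$. Terms and clauses of a \emph{generic}
constraint, one with distinct arguments, can be instantiated at every
constraint with the same symbol.

\begin{definition}
A \emph{peek program} $\Pi$ consists of the following finite data.
\begin{itemize}
\item For each relation symbol, a set of clauses and a set of \emph{feedback
rules} $(\gamma\to\delta)\Rightarrow(\alpha\to\beta)$, formed from terms of a
generic constraint with that symbol.
\item A set of \emph{goals}. A goal has a nonempty set of \emph{nodes}, which
are generic constraints with disjoint variables, and a set of \emph{links}
$\alpha\to\beta$. Each link leads from a term of a specified node to a term
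of a specified node, possibly the same one.
\end{itemize}
For an instance $\rela$, let $\thy(\rela)$ be the least set of clauses that
contains all instantiated clauses of $\Pi$, and contains the conclusion of an
instantiated feedback rule whenever it propositionally entails the premise.
We write $\rela\models\Pi$ if the nodes of some goal can be mapped to
constraints of $\rela$ with the same symbols so that $\thy(\rela)$ entails
all instantiated links.
\end{definition}

Substitution of atoms preserves entailment. Hence the property
$\rela\models\Pi$ is preserved by homomorphisms, and we may speak of gadgets
for $\Pi$.

\begin{prop}\label{prop:program}
Let $\relb$ be $\omega$-categorical, and suppose that CSAC decides
$\csp(\relb)$. There is a peek program $\Pi_{\relb}$ such that
$\rela\models\Pi_{\relb}$ if and only if $\rela$ has no solution in $\relb$.
\end{prop}

\begin{pf}
Choose a representative $t_O$ of each orbit $O$ of tuples that is contained
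in a relation of $\relb$. By an \emph{$O$-orbit} we mean an orbit of the
stabilizer of $t_O$. We use atoms $(a,O,P)$ and $(c,O,W)$, which say that the
$O$-orbit $P$ is excluded at the variable $a$, and that the $O$-orbit $W$ is
excluded at the constraint $c$. We also use atoms $(c,O)$, which say that $O$
has been deleted at $c$. The clauses at $c=R(a_1,\dots,a_r)$ are
\begin{align*}
(a_i,O,\pi_iW)&\to(c,O,W),\\
\{(c,O,W)\mid\pi_iW=P\}&\to(a_i,O,P),\\
(c,O')&\to(c,O,W)\qquad\text{if }W\subseteq O'.
\end{align*}
Here $O$ ranges over all chosen orbits, $O'$ over those in $R^{\relb}$, $W$
over the $O$-orbits in $R^{\relb}$, and $P$ over the $O$-orbits in $B$. For
each orbit $O\subseteq R^{\relb}$ there is the feedback rule
$$\big(\{(c,O,W)\mid W\neq\{t_O\}\}\to(c,O,\{t_O\})\big)\ \Rightarrow\
\big(\emptyset\to(c,O)\big).$$
For each $R$ there is a goal with one node $c$ and the link
$\emptyset\to\{(c,O)\mid O\subseteq R^{\relb}\}$.

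Every solution $h$ defines a truth assignment. Make $(a,O,P)$ true if
$h(a)\notin P$, make $(c,O,W)$ true if $h$ maps the arguments of $c$ outside
$W$, and make $(c,O)$ true if no solution maps them into $O$. All these
assignments satisfy the initial clauses. If they all satisfy the premise of a
feedback rule, then no solution maps the arguments of $c$ to $t_O$, or to any
other tuple of $O$, so they all satisfy the conclusion. They are therefore
models of $\thy(\rela)$. Hence no goal holds if there is a solution.

Conversely, suppose that $\rela\not\models\Pi_{\relb}$. The same holds for
each connected component, so we may assume that $\rela$ is connected. Let
$R_c$ be the union of the orbits $O\subseteq R^{\relb}$ for which $(c,O)$ is
not entailed. It is nonempty. For such an $O$, some model of $\thy(\rela)$
falsifies the premise of the feedback rule. Let $S_d$ be the union of the $W$
for which $(d,O,W)$ is false in this model. Then $S_c=\{t_O\}$, and
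$S_d\subseteq R_d$ by the third kind of clause. By the first two kinds, if
$a$ is the $i$th argument of $d$, then $\pi_iS_d$ is the union of the $P$ for
which $(a,O,P)$ is false. By connectivity all $S_d$ are nonempty, so they
form a support. Automorphisms give supports for the other tuples of $O$. Thus
$\rela$ has the CSACC, and so it has a solution.
\end{pf}

\section{Contraction}

We now present the algorithm. Fix a peek program $\Pi$.

\begin{definition}
A \emph{congruence} on an instance is an equivalence relation $\approx$ on
its terms that satisfies the following conditions.
\begin{itemize}
\item[(C1)] $\alpha\approx\alpha\cup\beta$ for every instantiated clause
$\alpha\to\beta$ of $\Pi$.
\item[(C2)] For every instantiated rule
$(\gamma\to\delta)\Rightarrow(\alpha\to\beta)$, if
$\gamma\approx\gamma\cup\delta$ then $\alpha\approx\alpha\cup\beta$.
\item[(C3)] If $\alpha\approx\alpha'$ and $\beta\approx\beta'$, and
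$\alpha\cup\beta$ and $\alpha'\cup\beta'$ are terms, then
$\alpha\cup\beta\approx\alpha'\cup\beta'$.
\item[(C4)] In the digraph that has an arc from $\alpha$ to $\beta$ whenever
$\alpha\supseteq\beta$ or $\alpha\approx\beta$, the terms of each strongly
connected component are equivalent.
\end{itemize}
\end{definition}

Logical equivalence modulo $\thy(\rela)$ is a congruence, and intersections
of congruences are congruences. So there is a least congruence, and it
identifies only terms that are equivalent modulo $\thy(\rela)$.

Given a congruence, the \emph{chart} of a constraint is the set of classes of
its terms. By (C3), every chart is a semilattice under
$[\alpha]\wedge[\beta]=[\alpha\cup\beta]$, with greatest element
$\top=[\emptyset]$. Moreover, two classes have the same meet in all charts
that contain both. We write $x\leq y$ if $x$ and $y$ lie in a common chart
and $x\wedge y=x$. By (C4), the transitive closure $\leq^*$ of $\leq$ is a
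partial order.

A \emph{state} for a goal is a pair $(J,\mu)$. Here $J$ is a nonempty set of
nodes, and $\mu$ assigns a class to each link that has exactly one end in
$J$. The values of $\mu$ must lie in one chart. States are derived by three
rules.
\begin{itemize}
\item \emph{Start.} Instantiate a node $i$ at a constraint such that
$[\alpha]\leq[\beta]$ for every link $\alpha\to\beta$ from $i$ to $i$. Derive
$(\{i\},\mu)$, where $\mu$ gives each link the class of its end at $i$.
\item \emph{Move.} From $(J,\mu)$ derive $(J,\mu')$, provided that all values
of $\mu$ and $\mu'$ lie in one chart, that $\mu(\ell)\leq\mu'(\ell)$ for the
links $\ell$ leaving $J$, and that $\mu'(\ell)\leq\mu(\ell)$ for those
entering $J$.
\item \emph{Join.} Let $(J,\mu)$ and $(J',\mu')$ be derived states with
$J\cap J'=\emptyset$. Suppose that all their values lie in one chart, and
that they agree on the links between $J$ and $J'$. Derive the state on
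$J\cup J'$ given by the remaining values.
\end{itemize}

The procedure is shown in Figure~\ref{fig:proc}. We say that it
\emph{decides} $\Pi$ if it answers yes exactly when $\rela\models\Pi$. We say
that it decides $\csp(\relb)$ if it decides $\Pi_{\relb}$.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{tabular}{l}
Contraction$_\Pi(\rela)$\\
Input: an instance $\rela$.\\
\\
Compute the least congruence on $\rela$\\
For every goal of $\Pi$\\
\hspace{0.5cm}Derive all states by Start, Move, and Join\\
\hspace{0.5cm}If some derived state contains all nodes of the goal, answer yes\\
Answer no
\end{tabular}}
\end{center}
\caption{The contraction procedure for a peek program $\Pi$.}
\label{fig:proc}
\end{figure}

\begin{prop}\label{prop:sound}
The contraction procedure has a deterministic implementation that runs in
time $m^{1+o(1)}$. If it answers yes, then $\rela\models\Pi$.
\end{prop}

\begin{pf}
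There are $O(m)$ terms, instantiated rules, and triples
$(\alpha,\beta,\alpha\cup\beta)$ of terms. Begin with the arcs given by
inclusions, and maintain the strongly connected components by
Fact~\ref{fact:scc}. Whenever (C1), (C2), or (C3) requires terms in different
components to be equivalent, insert arcs between them in both directions.
This happens $O(m)$ times.

The required identifications are found as in congruence closure~\cite{DST}.
Give each component a name, and store each triple
$(\alpha,\beta,\alpha\cup\beta)$ in a balanced search tree under the names of
$\alpha$ and $\beta$. When components merge, rename the one with fewer
occurrences in triples and rules, and examine those occurrences again. Each
occurrence is examined $O(\log m)$ times, for a total cost of $O(m\log^2m)$.

Each chart contains the values of only a bounded number of states. By
sorting, list for each state the constraints whose charts contain its values.
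When a state is first derived, pass it to these constraints and apply the
rules there. This takes time $O(m\log m)$.

For correctness, call $(J,\mu)$ \emph{witnessed} if the nodes in $J$ can be
mapped to constraints so that $\thy(\rela)$ entails the following: each link
inside $J$, the implication $\alpha\to\mu(\ell)$ for each link
$\ell=(\alpha\to\beta)$ leaving $J$, and the implication $\mu(\ell)\to\beta$
for each such link entering $J$. Terms in one class are equivalent modulo
$\thy(\rela)$, so each of the three rules produces witnessed states from
witnessed states. A witnessed state containing all nodes shows that
$\rela\models\Pi$.
\end{pf}

\section{Combinatorial Characterization}

In this section we determine exactly when the procedure is correct.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a peek program. The contraction procedure decides $\Pi$ if and
only if $\Pi$ has no gadget.
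\end{theorem}

Together with Propositions~\ref{prop:program} and~\ref{prop:sound}, this
gives the dichotomy.

\begin{corollary}\label{cor:csp}
Let $\relb$ be an $\omega$-categorical structure with finite signature such
that PAC, SAC, or CSAC decides $\csp(\relb)$. Exactly one of the following
holds.
\begin{enumerate}
\item The contraction procedure decides $\csp(\relb)$, in deterministic time
$m^{1+o(1)}$.
\item $\csp(\relb)$ has a gadget. Hence, for some $k\geq3$, clique detection
in $k$-hypergraphs reduces in linear time to the complement of $\csp(\relb)$.
\end{enumerate}
Under (H), the problem $\csp(\relb)$ can be solved in time $m^{1+o(1)}$ if
and only if it has no gadget.
\end{corollary}

The proof of the theorem needs several lemmas. Up to and including
Proposition~\ref{prop:filters}, we assume that $\Pi$ has no gadget.

\paragraph{Unfolding.}
Consider instances equipped with congruences. A \emph{cover} is a
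homomorphism that maps equivalent terms to equivalent terms, and that maps
the chart of each constraint bijectively to the chart of its image. Covers
preserve meets, and compositions of covers are covers.

A set $U$ of classes is \emph{removable} if $\top\notin U$, and
$x\wedge y\in U$ implies that $x\in U$ or $y\in U$. A \emph{splitting} is a
tuple $(U_1,\dots,U_k)$ of removable sets, with $k\geq3$, such that no chart
meets all of them. The preimages $U'_1,\dots,U'_k$ under a cover again form a
splitting. The cover \emph{resolves} the splitting if there are a clique-free
$k$-hypergraph and maps $\nu_i:U'_i\to V_i$ such that, for every chart $f$
and every $i$,
\begin{itemize}
\item $\nu_i$ is constant on $f\cap U'_i$, and
\item if $f$ meets $U'_j$ for all $j\neq i$, then the values of these $\nu_j$
on $f$ form a face in $E_i$.
\end{itemize}
A splitting stays resolved when we pass to a further cover.

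\begin{lemma}\label{lem:unfold}
Let $\rela\models\Pi$, and let $\approx$ be a congruence on $\rela$. Every
splitting is resolved by a cover $(\rela',\approx')\to(\rela,\approx)$ with
$\rela'\models\Pi$.
\end{lemma}

\begin{pf}
For a class $x$, put $I(x)=\{i\mid x\in U_i\}$. Then $I(\top)=\emptyset$, and
\begin{equation}\label{eq:meet}
I(x\wedge y)\subseteq I(x)\cup I(y).
\end{equation}
For a variable $a$, let $I(a)$ be the union of the sets
$I([\{(a,\lambda)\}])$ over all labels $\lambda$. Choose $\iota(c)$ so that
the chart of $c$ misses $U_{\iota(c)}$. This is a $k$-labelling. It is not a
gadget, so $\rela'=\rela[G]$ satisfies $\Pi$ for some clique-free $G$.

The terms of $(c,v)$ correspond bijectively to the terms $\alpha$ of $c$.
Give the term corresponding to $\alpha$ the name
$([\alpha],v|_{I([\alpha])})$. This is well defined. Indeed, a term shared by
different constraints contains only atoms at variables, and
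by~(\ref{eq:meet}) these variables determine $v|_{I([\alpha])}$. Let
$\approx'$ be equality of names.

Two terms of one constraint have the same name exactly when their images are
equivalent. This gives (C1), (C2), and the cover property. Condition (C3)
follows from~(\ref{eq:meet}). For (C4), the images of the terms on a closed
walk are all equivalent. Every inclusion arc lies within one constraint, so
the name does not change along the walk. Finally, let $\nu_i$ read coordinate
$i$ from the name of a class. If the chart of $(c,v)$ meets $U'_j$ for all
$j\neq i$, then $\iota(c)=i$, and the values form the face $v$.
\end{pf}

\paragraph{The limit.}
Fix an instance $\rela_0\models\Pi$ with its least congruence. Applying
Lemma~\ref{lem:unfold} finitely many times at each stage, we obtain covers
$$\rela_0\leftarrow\rela_1\leftarrow\rela_2\leftarrow\cdots$$
such that $\rela_n\models\Pi$, and $\rela_{n+1}$ resolves all splittings of
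$\rela_n$ whose members are distinct. Let $X_n$ be the set of classes of
$\rela_n$. Let $X$ be the inverse limit of the $X_n$, with projections
$p_n:X\to X_n$. It is a compact Hausdorff space. Its clopen sets, those of
the form $p_n^{-1}(Y)$, form a basis.

A compatible sequence of constraints defines a \emph{chart} of $X$, namely
the inverse limit of their charts. This is a finite semilattice, isomorphic
to its image in every $X_n$. Meets do not depend on the chart, and we define
$\leq$ and $\leq^*$ as before. Every point of $X$ lies in a chart, since an
inverse limit of nonempty finite sets is nonempty.

Number $X_0$ according to a linear extension of $\leq^*$. The \emph{rank} of
a point of $X$ or $X_n$ is the number of its image in $X_0$. Rank is locally
constant, and it strictly increases from $x$ to $y$ if $x\leq y$ and
$x\neq y$. Thus strict chains have at most $|X_0|$ points, at every level and
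in the limit.

We use the following terminology in $X$ and in each $X_n$. A \emph{trace} is
a subset of a chart. Its meet is written $\bigwedge T$, with
$\bigwedge\emptyset=\top$. We put
$\up Y=\{z\mid y\leq^*z\text{ for some }y\in Y\}$. A \emph{filter} is an
upward closed set that contains the meet of each trace that it includes. Two
sets \emph{touch} if some chart meets both. A closed set is \emph{connected}
if it is not the union of two nonempty closed sets that do not touch. Images
of connected sets under projections and covers are connected.

Let $b$ bound the size of the charts, so that traces can be listed as
$b$-tuples. In compactness arguments we use the following observations
without mention. The compatible sequences of constraints form a compact
space, and those whose chart meets a given closed set form a closed subset.
The tuples that lie in a common chart form a closed set, on which the meet is
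continuous. The relation $\leq^*$ is closed, because chains have bounded
length. Hence $\up$ preserves closed sets, and commutes with their downward
directed intersections.

\begin{lemma}[Helly property]\label{lem:helly}
For every family of nonempty closed connected subsets of $X$ that pairwise
touch, some chart meets all members.
\end{lemma}

\begin{pf}
Suppose not. By compactness there are finitely many members, and a level $n$,
such that no chart of $X_n$ meets the images of all of them. For each chart
$f$ of $X_n$, choose a member $Z_f$ whose image misses $f$. For $t\geq n$,
delete the preimage of $f$ from $X_t$, and let $U_{f,t}$ be the connected
component of the remainder that contains $p_t(Z_f)$.

The set $U_{f,t}$ is removable. It omits $\top$. If it contains $x\wedge y$,
then one of $x,y$ is outside the preimage of $f$, because $f$ is closed under
meets. That point shares a chart with $x\wedge y$, so it is in $U_{f,t}$.

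Since $U_{f,t+1}$ maps into $U_{f,t}$, the sets $p_t^{-1}(U_{f,t})$ decrease
to a closed set $C_f\supseteq Z_f$. The sets $C_f$ pairwise touch. No chart
meets them all, since a chart with image $f$ misses $C_f$. Choose a minimal
subfamily $C_{f_1},\dots,C_{f_k}$ that is not met by a single chart. Then
$k\geq3$. For large $t$, no chart of $X_t$ meets all of
$U_{f_1,t},\dots,U_{f_k,t}$, and these sets are distinct by minimality.

This splitting is resolved at level $t+1$. The map $\nu_i$ has a constant
value $v_i$ on the connected set $U_{f_i,t+1}$. By minimality, for every $i$
some chart meets all $C_{f_j}$ with $j\neq i$. Hence $(v_j)_{j\neq i}$ is a
face for every $i$. So $(v_1,\dots,v_k)$ is a clique, a contradiction.
\end{pf}

We will twice use the following consequence. Let $W$ be nonempty, closed, and
connected, and let $T$ be a trace. Then the following is impossible:
\begin{itemize}
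\item[($*$)] for every chart $g$ that meets $W$, there is a closed connected
set $C_g$ that meets $T$, touches $W$, and misses $g$.
\end{itemize}
Indeed, $W$ and the sets $C_g$ would pairwise touch, and a chart $g$ meeting
them all would meet $C_g$.

\begin{lemma}\label{lem:tree}
Let finitely many charts of $X$ and finitely many relations $x\leq^*y$ be
given. There is a finite tree of charts, including the given ones, with the
following property. For a path $f_0,\dots,f_l$ in the tree and $x\in f_0$,
put $x_0=x$ and
$$x_t=\bigwedge\{z\in f_{t-1}\cap f_t\mid x_{t-1}\leq z\}.$$
Then $x_{t-1}\leq x_t\in f_{t-1}\cap f_t$ for $1\leq t\leq l$. Moreover,
$x_l\leq y$ whenever $x\leq^*y$ is a given relation and $y\in f_l$.

Consequently, $\up x$ is a filter for every $x\in X$, and $\leq^*$ agrees
with $\leq$ on each chart.
\end{lemma}

\begin{pf}
Let $Y$ be a finite set containing $\top$ and a chain for each given
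relation. Call two points of $Y$ adjacent if they share a chart. By
Lemma~\ref{lem:helly}, pairwise adjacent points lie in one chart. The graph
is also chordal: for an induced cycle $y_1,\dots,y_d$ with $d\geq4$, the sets
$\{y_1\}$, $\{y_2\}$, and $\{y_3,\dots,y_d\}$ would contradict that lemma.
Add finitely many charts to the given ones, so that every intersection of a
chart with $Y$ is represented. By Fact~\ref{fact:tree}, these charts form a
tree in which the nodes containing any $z\in Y$ form a subtree.

Root the tree at $f_0$, and define $x_f\in f$ for every node $f$ by the
displayed formula. If $g$ is a child of $f$, then $x_f\leq x_g\in f\cap g$,
because $f\cap g$ is closed under meets. For $z\in f\cap g$, we have
$x_f\leq z$ if and only if $x_g\leq z$. So for $z\in Y$, the truth of
$x_f\leq z$ is the same at all nodes $f$ containing $z$. Now let $x\leq^*y$
be a given relation. The statement is true for $z=x$. It passes along each
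step of the chain from $x$ to $y$, since both ends of a step lie in one node.
Thus $x_l\leq y$.

If $y,y'\in\up x$ share a chart, take that chart as $f_l$ to obtain
$x\leq^*x_l\leq y\wedge y'$. So $\up x$ is a filter. If $y\in\up x$ shares a
chart with $x$, then $x\leq^*x\wedge y\leq x$, and hence $x\leq y$.
\end{pf}

\paragraph{Clopen filters.}
Lemma~\ref{lem:tree} controls finite derivations in the limit. This is not
yet enough, because derivations in $\rela_n$ may become longer as $n$ grows.
We need filters that exist at a finite level, that is, clopen filters. We
begin with two standard topological observations.

Fix $s\in X$ and a closed set of \emph{rules} $(x_1,\dots,x_d;y)\in X^{d+1}$.
A set is \emph{stable} if it contains $s$, and contains the conclusion $y$ of
every rule whose premises $x_i$ it contains. The clopen stable sets form a
downward directed family. Their intersection, which is stable, is called the
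\emph{hull}.

\begin{lemma}\label{lem:top}
\mbox{}
\begin{enumerate}
\item[(a)] If the hull is the disjoint union of closed sets $Z_1$ and $Z_2$,
and $Z_1$ is stable, then $Z_2=\emptyset$.
\item[(b)] Let $Z$ be closed and connected, and let $P$ be a proper subset
that is clopen in $Z$. Every $y\in P$ lies in a closed connected subset of
$P$ that touches $Z\setminus P$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Choose a clopen $N\supseteq Z_1$ that is disjoint from $Z_2$. The sets
$D\cap N$, for clopen stable $D$, have intersection $Z_1$. No rule has its
premises in $Z_1$ and its conclusion outside $N$. By compactness, the same
holds with some $D\cap N$ in place of $Z_1$. Then $D\cap N$ is stable, so the
hull lies in $N$.

(b) Let $\mathcal{D}$ consist of the sets $D$ that are clopen in $P$, contain
$y$, and do not touch $P\setminus D$. This family contains $P$ and is closed
under finite intersections. Each member touches $Z\setminus P$, since $Z$ is
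connected. By compactness, so does $C=\bigcap\mathcal{D}$. Suppose that $C$
is the union of closed sets $C_1\ni y$ and $C_2$ that do not touch. They have
clopen neighbourhoods $N_1,N_2$ that do not touch, and some
$D\in\mathcal{D}$ lies in $N_1\cup N_2$. Then $D\cap N_1\in\mathcal{D}$, so
$C_2=\emptyset$. Thus $C$ is connected.
\end{pf}

\begin{prop}\label{prop:filters}
For every $s\in X$ and every open set $N\supseteq\up s$, there is a clopen
filter $F$ with $s\in F\subseteq N$.
\end{prop}

\begin{pf}
We use downward induction on the rank $r$ of $s$. Since $\up s$ is a filter,
we can choose a clopen neighbourhood $O$ of $s$, consisting of points of rank
$r$, so small that $\up O\subseteq N$ and
\begin{equation}\label{eq:small}
\text{every trace in $\up O$ has a meet of rank at least $r$.}
\end{equation}
We first control the meets of rank $r$, and then those of higher rank.

\medskip
\emph{Step 1.} Consider the rules $(s_1,\dots,s_b;q)\in O^{b+1}$ such that
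$q=y_1\wedge\dots\wedge y_b$ for some points $y_i\in\up s_i$ in a common
chart. Let $S$ be the hull. The set $O$ is stable, so $S\subseteq O$. We
claim that every trace in $\up S$ has a meet that lies in $O$ or has rank
greater than $r$.

Otherwise some trace $T\subseteq\up S$ has a meet $q\notin O$ of rank $r$.
The clopen, upward closed sets $p_n^{-1}(\up p_n(q))$ decrease to the filter
$\up q$. All points of that filter have rank at least $r$ and lie outside
$O$. So one of these sets, say $M$, has the property that
\begin{equation}\label{eq:M}
\text{every trace in $M$ has a meet of rank at least $r$ that lies outside $O$.}
\end{equation}
In particular $M$ misses $O$, and the closed set $W=\up S\setminus M$
contains $S$.

We show that $W$ is connected. Suppose that it is the union of closed sets
$W_1\ni s$ and $W_2$ that do not touch, and put $S_i=S\cap W_i$. A chain from
$S$ to a point of $W$ avoids $M$, so it stays in one of the two parts. Thus
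$W_i=\up S_i\setminus M$. Consider a rule with premises in $S_1$. Its
conclusion is in $S$. By~(\ref{eq:M}), one of its points $y_i$ is outside
$M$, and hence in $W_1$. The conclusion shares a chart with $y_i$, so it is
in $S_1$. Therefore $S_1$ is stable. By Lemma~\ref{lem:top}(a), the sets
$S_2$ and $W_2$ are empty.

Let $g$ be a chart meeting $W$, and put $w=\bigwedge(g\cap\up S\cap M)$. We
have $w\neq q$. Otherwise, as the points of $g\cap W$ are not above $q$, the
meet of $g\cap\up S$ would be strictly below $q$, contrary
to~(\ref{eq:small}). By~(\ref{eq:M}) the rank of $w$ is at least $r$, so
$q\notin\up w$. Since $\up w$ is a filter, there is a point
$y\in T\setminus\up w$. Take a chain from $S$ to $y$, and let $C_g$ be its
part in $M$. This is a final segment of the chain, so it is connected,
contains $y$, and touches $W$. It misses $g$, since otherwise $y\in\up w$. We
have obtained ($*$), a contradiction. The claim follows.

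By compactness, the claim remains true with some clopen stable set
$O'\subseteq O$ in place of $S$. By stability, every trace in $\up O'$ then
has a meet that lies in $O'$ or has rank greater than $r$. By compactness
again, there is a clopen set $Y$ with $\up O'\subseteq Y\subseteq N$ such
that
\begin{equation}\label{eq:Y}
\text{every trace in $Y$ has a meet that lies in $O'$ or has rank greater than $r$.}
\end{equation}

\medskip
\emph{Step 2.} Now consider the rules $(x,y;z)\in Y^3$ such that $x,y,z$ lie
in a common chart and $x\wedge y\leq z$. Let $Z$ be the hull for these rules.
The set $Y$ is stable, so $Z\subseteq Y$.

If $F$ is a clopen filter with $s\notin F$, then $Z\setminus F$ is connected.
To see this, write it as a union of closed sets $Z_1\ni s$ and $Z_2$ that do
not touch. A rule with premises in $Z_1\cup(Z\cap F)$ and conclusion in $Z_2$
would have both premises in $F$, which is impossible for a filter. So
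$Z_1\cup(Z\cap F)$ is stable, and $Z_2=\emptyset$ by Lemma~\ref{lem:top}(a).

We claim that every trace in $Z$ has its meet in $\up O'$. Otherwise, choose
a counterexample $T$ whose meet $q$ has least rank. By~(\ref{eq:Y}), this
rank exceeds $r$. By induction there is a clopen filter $M\ni q$ with no
point of smaller rank than $q$. Then $s\notin M$, and $W=Z\setminus M$ is
nonempty and connected.

Let $g$ be a chart meeting $W$, and put $w=\bigwedge(g\cap Z\cap M)$, a point
of $M$. If $w=q$, then the meet of $g\cap Z$ is strictly below $q$, which
gives a counterexample of smaller rank. So $w\neq q$. By the choice of $M$,
we get $q\notin\up w$, and there is a point $y\in T\setminus\up w$. By
induction there is a clopen filter $F$ with
$w\in F\subseteq M\setminus\{y\}$. Apply Lemma~\ref{lem:top}(b) to the
connected set $Z\setminus F$ and its subset $P=(Z\cap M)\setminus F$. We
obtain a closed connected set $C_g\subseteq P$ that contains $y$ and touches
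$W$. It misses $g$, because $g\cap Z\cap M\subseteq\up w\subseteq F$. This is
again ($*$), and the claim follows.

Thus, whenever $x,y\in Z$ and $z$ lie in a common chart and
$x\wedge y\leq z$, we have $z\in\up O'\subseteq Y$. By compactness, this
remains true with some clopen stable set $D\subseteq Y$ in place of $Z$.
Stability then gives $z\in D$. So $D$ is a filter with $s\in D\subseteq N$.
\end{pf}

\paragraph{The generic hypergraph.}
For the other direction of the theorem we use a homogeneous structure. Since
$k\geq3$, any two vertices of a clique lie in a common face. So the finite
clique-free $k$-hypergraphs are closed under free amalgamation. Let $H$ be
their Fra\"{\i}ss\'e limit~\cite{Hodges}. Its automorphism group is
transitive on each $E_i$, and the pointwise stabilizer of a finite set fixes
no vertex outside that set. Two faces \emph{match} if they agree on all
coordinates on which both are defined. Every face matches some face in each
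$E_j$.

\begin{lemma}\label{lem:generic}
Let $\preceq$ be a preorder on the set $E_i$ of $H$ that is invariant under
automorphisms. There is a set $K\subseteq[k]\setminus\{i\}$ such that
$u\preceq v$ if and only if $u|_K=v|_K$.
\end{lemma}

\begin{pf}
Call $K$ \emph{good} if agreement on $K$ implies $\preceq$. Suppose that
$v\preceq v'$, and that $v,v'$ agree exactly on $K$. We show that $K$ is
good. Let $u,u'$ agree on $K$. To the hypergraph induced on their vertices,
add faces $w^1,w^2,w^3$ that agree with them on $K$ and have new vertices
elsewhere. Add just the faces needed to make each consecutive pair in
$u,w^1,w^2,w^3,u'$ a copy of $(v,v')$. A clique containing a new vertex would
lie within one consecutive pair, so there is no clique. The extension can
therefore be realized in $H$, and $u\preceq u'$.

Let $K$ and $K'$ be good. Starting from any face, replace the vertices
outside $K$ by new ones, and then those outside $K'$. The first and last
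faces are related by $\preceq$ and agree exactly on $K\cap K'$, so $K\cap K'$
is good. The least good set has the required property.
\end{pf}

\begin{pf} (Theorem~\ref{thm:main})
$(\Leftarrow)$: Suppose that $\Pi$ has no gadget, and let
$\rela_0\models\Pi$. By Proposition~\ref{prop:sound}, it suffices to show
that the procedure answers yes on $\rela_0$. Form the instances $\rela_n$ and
the limit $X$ as above. For $x,y\in X_n$, write $x\vdash_ny$ if every filter
of $X_n$ that contains $x$ also contains $y$. Preimages of filters are
filters, so the cover maps $\vdash_{n+1}$ into $\vdash_n$. We claim that, for
$x,y\in X$,
\begin{equation}\label{eq:limit}
\text{if $p_n(x)\vdash_np_n(y)$ for all $n$, then $x\leq^*y$.}
\end{equation}
Indeed, if $y\notin\up x$, then Proposition~\ref{prop:filters} gives a filter
$p_n^{-1}(F)$ that contains $x$ and omits $y$. For large $t$, every chart of
$X_t$ has the same image in $X_n$ as some chart of $X$. The preimage of $F$
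in $X_t$ is then a filter, and it separates $p_t(x)$ from $p_t(y)$.

It follows that, for large $n$, the relation $\vdash_n$ agrees with $\leq$ on
each chart. Otherwise, the triples $(c,x,y)$ with $x,y$ in the chart of $c$,
with $x\vdash_ny$, and with $x\not\leq y$ would form an inverse system of
nonempty finite sets. An element of its limit would
contradict~(\ref{eq:limit}) and Lemma~\ref{lem:tree}.

Fix such an $n$. Each filter of $X_n$ defines a truth assignment in which a
term is true exactly when its class is in the filter. This assignment
satisfies every clause $\alpha\to\beta$ with $[\alpha]\leq[\beta]$. All
clauses of $\thy(\rela_n)$ are of this kind. For the initial clauses this is
(C1). If clauses of this kind entail the premise $\gamma\to\delta$ of a
feedback rule, then $[\gamma]\vdash_n[\delta]$. Hence
$[\gamma]\leq[\delta]$, and (C2) applies.

Since $\rela_n\models\Pi$, the nodes of some goal can be mapped to
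constraints of $\rela_n$ so that $[\alpha]\vdash_n[\beta]$ for all links.
These choices of a goal and a map form an inverse system of nonempty finite
sets. By~(\ref{eq:limit}), the nodes of some goal can therefore be
instantiated at charts of $X$ so that $[\alpha]\leq^*[\beta]$ for all links.

Apply Lemma~\ref{lem:tree} to these charts and relations. For each link, it
assigns a class to every tree edge on the path from the source chart to the
target chart. These classes increase along the path, and they lie between
$[\alpha]$ and $[\beta]$. Root the tree. For a tree node $f$, let $J_f$ be
the set of goal nodes instantiated in the subtree at $f$. If
$J_f\neq\emptyset$, we derive the state on $J_f$ whose values are the classes
on the edge from $f$ to its parent; at the root there are no values. To do
so, take the states already derived for the children of $f$, and the Start
states of the goal nodes instantiated at $f$. All their values lie in $f$.
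Use Move to make the two values of each link between these states equal, and
to give every other link its class on the parent edge. Then apply Join.

At the root we obtain a state containing all goal nodes. Covers preserve the
three rules, so this derivation projects to a derivation in $\rela_0$. Hence
the procedure answers yes.

\medskip
$(\Rightarrow)$: Let $\rela$ be a $k$-labelled instance on which the
procedure answers yes. It suffices to show that $\rela[G]\models\Pi$ for some
finite clique-free $G$. The definitions of $\rela[H]$ and of its theory make
sense for the infinite hypergraph $H$. By propositional compactness, every
entailment there already holds for a finite part of $H$. So it is enough to
show that $\rela[H]\models\Pi$.

For a term $\alpha$ of $c$ and a face $v\in E_{\iota(c)}$, let $\alpha_v$ be
the corresponding term of $(c,v)$, which we call a \emph{lift} of $\alpha$.
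If $\alpha$ belongs to two constraints, its lifts at matching faces coincide.
Write $\equiv$ for equivalence modulo $\thy(\rela[H])$. By
Lemma~\ref{lem:generic}, there is a set $K$ of coordinates such that
$\alpha_u$ entails $\alpha_v$ exactly when $u|_K=v|_K$. In particular,
entailment between these lifts is symmetric.

Define $\alpha\sim\beta$ if $\alpha_v\equiv\beta_w$ for some lifts. Since the
automorphisms are transitive on each $E_i$, this is an equivalence relation.
Suppose that $\alpha_v\equiv\beta_w$, and let $K,K'$ be the sets belonging to
$\alpha,\beta$. An automorphism fixes $v|_K$ if and only if it fixes
$w|_{K'}$. Hence $K=K'$ and $v|_K=w|_K$. By invariance, it follows that
\begin{equation}\label{eq:match}
\text{if $\alpha\sim\beta$, then $\alpha_v\equiv\beta_w$ for all matching
faces $v,w$.}
\end{equation}
This gives (C1), (C2), and (C3) for $\sim$. For (C4), a closed walk through
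$\alpha$ lifts to a sequence of entailments from one lift of $\alpha$ to
another. By symmetry, all terms in this sequence are equivalent. Thus $\sim$
is a congruence, and it contains the least congruence.

Consider a derived state, a constraint $c$ whose chart contains its values,
and a face $v\in E_{\iota(c)}$. Represent the values by terms of $c$, and
lift them to $(c,v)$. Whether the result is witnessed in $\rela[H]$, in the
sense of the proof of Proposition~\ref{prop:sound}, does not depend on $v$,
by transitivity. It does not depend on $c$ or on the representatives,
by~(\ref{eq:match}). Each of Start, Move, and Join takes place in one chart,
so by induction all lifted states are witnessed. Hence $\rela[H]\models\Pi$.
\end{pf}

\section{Tractability by Contraction}

\paragraph{Slow orbit growth.}
We first give a sufficient condition that depends only on the automorphism
group.

\begin{theorem}\label{thm:growth}
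Let $\relb$ be an $\omega$-categorical structure with finite signature and
with at most $2^{n^{1+o(1)}}$ orbits of $n$-tuples. Then $\csp(\relb)$ has no
gadget. Hence, if PAC, SAC, or CSAC decides $\csp(\relb)$, then $\csp(\relb)$
can be solved in deterministic time $m^{1+o(1)}$.
\end{theorem}

\begin{pf}
Suppose that $\rela$ is a $k$-labelled gadget. For
$F,F'\subseteq[t]^{k-1}$, define a hypergraph $G(F,F')$ as follows. The sets
$V_1,\dots,V_{k-1}$ are copies of $[t]$, and $E_k=F$. The set $V_k$ is
$[t]^{k-1}\setminus F'$. For $i<k$ and $u\in V_k$, the set $E_i$ has the face
consisting of $u$ and the entries $u_j\in V_j$ with $j\neq i$. Since
$k\geq3$, the cliques correspond to the elements of $F\setminus F'$.

The constraints $(c,v)$ of $\rela[G(F,F')]$ with $\iota(c)=k$ depend only on
$F$, and the others depend only on $F'$. A variable $(a,w)$ that occurs in
both parts satisfies $I(a)\subsetneq[k-1]$. Let $Y$ be the set of all pairs
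$(a,w)$ with $I(a)\subsetneq[k-1]$ and $w\in[t]^{I(a)}$. Then
$|Y|\leq|A|t^{k-2}$.

For each $F$, choose a solution $h_F$ of $\rela[G(F,F)]$, and extend it
arbitrarily to $Y$. Suppose that $h_F|_Y$ and $h_{F'}|_Y$ lie in the same
orbit. After applying an automorphism, the two maps combine to solutions of
$\rela[G(F,F')]$ and of $\rela[G(F',F)]$. Both hypergraphs are then
clique-free, so $F=F'$. Thus there are at least $2^{t^{k-1}}$ orbits of
tuples of length $|A|t^{k-2}$. For large $t$, this contradicts the
assumption. The second statement follows from Corollary~\ref{cor:csp}.
\end{pf}

\paragraph{Temporal reasoning.}
Suppose that the domain of $\relb$ is a subset of $\mathbb{Q}^d$, and that
the domain and the relations are first-order definable in $(\mathbb{Q},<)$.
Then $\relb$ has at most $(dn)^{dn}$ orbits of $n$-tuples, so it satisfies
the growth condition of Theorem~\ref{thm:growth}. This covers languages over
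time points, intervals, rectangles, and cardinal directions.

As an illustration, consider the Ord-Horn relations~\cite{NB}. These are
defined by conjunctions of implications, in which the premise is a
conjunction of equalities and the conclusion is either an inequality
$x\leq y$ or false. They include the point algebra.

\begin{prop}
If $\relb$ has domain $\mathbb{Q}$ and finitely many relations, all Ord-Horn,
then the contraction procedure decides $\csp(\relb)$.
\end{prop}

\begin{pf}
By Theorem~\ref{thm:growth} and Corollary~\ref{cor:csp}, it suffices to show
that CSAC decides $\csp(\relb)$. Let the sets $R_c$ witness the CSACC. For
each $c=R(a_1,\dots,a_r)$, draw an arc from $a_i$ to $a_j$ if $t_i\leq t_j$
for all $t\in R_c$. In a support with $S_c=\{t\}$, all values of a variable
reachable from $a_i$ are at least $t_i$. So if $a_i$ and $a_j$ are strongly
connected, then $t_i=t_j$ for all $t\in R_c$.

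Assign distinct rationals to the strongly connected components, in
topological order. If this assignment satisfies the premise of an implication
defining the relation of $c$, then so do all tuples of the nonempty set
$R_c$. The conclusion is then an inequality that is an arc, and it is
satisfied.
\end{pf}

\paragraph{Set constraints.}
The other infinite language treated in~\cite{BC} consists of containment
$\subseteq$, disjointness $\|$, and disequality $\neq$ between sets. It falls
under the second alternative.

\begin{prop}
The CSP for $\{\subseteq,\|,\neq\}$ has a gadget with $k=3$.
\end{prop}

\begin{pf}
The constraints $w\subseteq x$, $w\neq x$, $x\subseteq y$, $x\subseteq z$,
and $y\,\|\,z$ have no solution. Put $I(w)=I(x)=\{1\}$, $I(y)=\{2\}$, and
$I(z)=\{3\}$, and give the five constraints the indices $3,3,3,2,1$. Let $G$
be triangle-free. Assign $\emptyset$ to $(w,u)$ and $\{u\}$ to $(x,u)$.
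Assign to $(y,v)$ and to $(z,v)$ the set of neighbours of $v$ in $V_1$. This
is a solution of $\rela[G]$.
\end{pf}

\paragraph{Regular path queries.}
An instance over a binary signature is an edge-labelled graph, given by its
edges. A Boolean \emph{conjunctive two-way regular path query} asks for
vertices that satisfy finitely many conditions of the form ``some walk from
$x$ to $y$ has its label in $L$''. Here $L$ is a regular language over the
edge labels and their inverses.

\begin{theorem}
Let $Q$ be a fixed Boolean query that is a finite union of conjunctive
two-way regular path queries, or a finite union of conjunctive queries. If
$Q$ has no gadget, then it can be evaluated in deterministic time
$m^{1+o(1)}$. Otherwise, for some $k\geq3$, clique detection in
$k$-hypergraphs reduces to it in linear time.
\end{theorem}

\begin{pf}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:sound}, it suffices to
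express $Q$ by a peek program. For each language $L$, take an automaton with
one initial state $q_0$ and one final state $q_1$, allowing empty
transitions. Make the state sets disjoint and use them as labels. At an edge
$e(a,a')$, a transition from $q$ to $q'$ gives the clause $(a,q)\to(a',q')$
if it reads $e$, and the clause $(a',q)\to(a,q')$ if it reads the inverse of
$e$. An empty transition gives the clauses $(a,q)\to(a,q')$ and
$(a',q)\to(a',q')$. Then $(x,q_0)\to(y,q_1)$ is entailed exactly when some
walk from $x$ to $y$ has its label in $L$. Represent each query variable by a
goal node with a marked endpoint, using one goal for each choice of symbols
and endpoints.

For conjunctive queries, take one node for each conjunct, one label
$\lambda$, and no clauses. A link $(x,\lambda)\to(y,\lambda)$ is then
entailed exactly when $x$ and $y$ are instantiated by the same variable.
\end{pf}

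\end{document}
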